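# One Row Is Enough: A Short Convergence Proof for Decentralized Learning with Rejected Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized learning (DL), a node that filters its neighbors' updates sometimes discards honest ones. Averaging then becomes asymmetric and moves the mean of the models. Biswas et al. bound the resulting convergence rate in the main theorem on their backdoor defense, Argus. We give a short, self-contained proof consisting of a variance identity for one row of the mixing matrix, a triangle inequality, and one descent step. It computes no eigenvalue or binomial moment and needs no gradient-drift lemma. For every rejection probability in $(0,1)$, we obtain the published rate with the published stepsize beyond an explicit horizon. Read with absolute constants and for every horizon, the published statement is false: it omits the SGD noise term and a stability condition on the stepsize. We prove the corrected statement and show that both corrections are necessary.

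## 1 Introduction

Decentralized learning (DL) lets a network of nodes fit a common model by alternating local stochastic gradient descent (SGD) with averaging between neighbors [2, 3]. Its classical analysis follows the mean of all models, which symmetric averaging leaves unchanged.

Filtering breaks this invariance. In Argus [1], each node rejects the updates it finds suspicious and averages the rest. False alarms continue after all attackers are gone, and node $i$ may reject $j$ in a round where $j$ accepts $i$. The main theorem of [1] bounds the convergence rate of this process. Its proof uses a spectral computation, five lemmas, and a descent inequality imported from Epidemic Learning [4].

Two observations remove most of this work. First, a node treats all its neighbors alike. This symmetry within a single row of the mixing matrix controls the motion of the mean, whatever the law of the weights. Second, the root-mean-square disagreement obeys an affine recursion. Its fixed point bounds both the gradient bias and the noise caused by rejections.

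**Contributions.**

1. We prove a non-asymptotic convergence bound from first principles (Theorem 2). The whole argument is in Appendices B.2 and B.3.
2. We deduce the rate of [1] and the explicit inequality behind it, with no loss in the constants (Corollary 3).
3. We show by two examples that the qualifications we attach to the published statement cannot be dropped (Proposition 4).

## 2 Background and problem formulation

We first describe the process and the published guarantee, and then discuss the existing proofs.

**Decentralized learning with rejections.** There are $n\ge2$ honest nodes on a connected, undirected, $d$-regular graph. Node $i$ has neighbors $N(i)$ and loss $\mathcal L_i:\mathbb R^m\to\mathbb R$. The objective is $\mathcal L=\frac1n\sum_i\mathcal L_i$.

Let $\delta^t_{ij}$ indicate that $i$ accepts the update of $j$ in round $t$, with $\delta_{ii}^t=1$ and $\delta_{ij}^t=0$ for $j\notin N(i)\cup\{i\}$. With stochastic gradients $g_i^t$ and stepsize $\eta>0$, one round is

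$$
\theta_i^{t+1/2}=\theta_i^t-\eta g_i^t,\qquad 
\theta_i^{t+1}=\sum_j S^t_{ij}\,\theta_j^{t+1/2},\qquad 
S^t_{ij}=\frac{\delta^t_{ij}}{\sum_k\delta^t_{ik}}.
$$

We write $\mathcal F_t$ for the history before round $t$.

**Assumption 1 (Rejections).** The indicators $\delta_{ij}^t$, over ordered pairs of neighbors, are independent $\mathrm{Bern}(1-p)$ variables with $0\le p<1$. Those of round $t$ are independent of $(\mathcal F_t,g_1^t,\dots,g_n^t)$.

**Assumption 2 (Losses).**

- Each $\mathcal L_i$ is $L$-smooth, and $\frac1n\sum_i\|\nabla\mathcal L_i(x)-\nabla\mathcal L(x)\|^2\le\varsigma^2$ for all $x$.
- Given $\mathcal F_t$, the errors $\xi_i^t:=g_i^t-\nabla\mathcal L_i(\theta_i^t)$ are independent and centered, with second moments at most $\sigma^2$.
- All nodes start at the same point $\theta^0$, and $\Delta_0:=\mathcal L(\theta^0)-\inf\mathcal L\in(0,\infty)$.

These are the hypotheses used in [1]. Connectivity, independence across edges, unbiasedness and the common start are stated in its appendices. Independent sampling across nodes enters through its descent inequality.

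**The published guarantee.** Let $S$ have the law of $S^t$, and let $w:=S^\top\mathbf 1-\mathbf 1$. As in [1], put

$$
\rho:=\lambda_2\big(\mathbb E[S^\top S]\big),\qquad 
C_\rho:=\frac{\rho(1+3\rho)}{(1-\rho)^2},\qquad 
\beta:=\frac{\mathbb E\|w\|^2}{n},\qquad 
\bar\sigma^2:=\sigma^2+\varsigma^2 .
$$

The proof in [1] arrives at the inequality

$$
\mathcal R_T:=\frac1{nT}\sum_{i=1}^n\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta_i^t)\|^2\;\le\;\frac{4\Delta_0}{\eta T}+A\eta+B\eta^2, \tag{1}
$$

where $A:=\frac Ln\big(4\sigma^2+(60+320C_\rho)\beta\bar\sigma^2\big)$ and $B:=160L^2C_\rho\bar\sigma^2$. Reading a division by zero as $+\infty$, the prescribed stepsize is

$$
\eta_\star:=\min\Big\{\frac1{20L},\ \sqrt{\frac{4\Delta_0}{AT}},\ \sqrt[3]{\frac{\Delta_0}{BT}}\Big\}.
$$

For this stepsize, the theorem states that

$$
\mathcal R_T=\mathcal O\left(\frac{L\Delta_0}{T}+\sqrt{\frac{L\Delta_0C_\rho\beta\bar\sigma^2}{nT}}+\sqrt[3]{\frac{L^2\Delta_0^2C_\rho\bar\sigma^2}{T^2}}\right). \tag{2}
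$$

**Shortcomings of existing proofs.** The standard analyses [2, 3] need mixing that preserves the mean. Yu et al. [5] and de Vos et al. [4] let the mean move, but their communication is symmetric under all permutations of the nodes, which fails on a general fixed graph. Larsson and Michelusi [6] treat link failures on general graphs for strongly convex losses. Appendix A discusses further work.

The proof in [1] computes $\mathbb E S$, diagonalizes $\mathbb E[S^\top S]$, and derives two contraction lemmas. It then passes to pairwise distances and takes from [4] a bound on model drift, a bound on gradient drift, and the descent inequality. A later lemma of [1] rederives the drift bounds for $\eta\le(1-\rho)/(5L)$, using Young's inequality with a tuned parameter. That lemma still relies on the contraction lemmas and the imported descent inequality.

Both routes also leave a gap. They bound the motion of the mean by Cauchy–Schwarz, which gives a bound $n$ times larger than the one used afterwards. Proposition 1(b) supplies the missing factor $1/n$.

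## 3 Convergence analysis

We first isolate the two facts about mixing that we need (Proposition 1). We then state the convergence bound (Theorem 2) and derive the rates (Corollary 3). Finally, we delimit the validity of (2) (Proposition 4). The proofs are in Appendices B and C.

### 3.1 Convergence rates

**Proposition 1 (One round of mixing).** *Under Assumption 1, $\rho<1$ and $\mathbb Ew=0$. For every $y\in\mathbb R^n$:*

*(a) $\mathbb E\|Sy\|^2\le\rho\|y\|^2$ if $y\perp\mathbf 1$;*

*(b) $\mathbb E\langle w,y\rangle^2\le4\beta\|y\|^2$.*

A gradient step can stretch the disagreement by $1+\eta L$, and mixing shrinks it by $\sqrt\rho$. We require the product to be less than one.

**Theorem 2 (Convergence bound).** *Let Assumptions 1 and 2 hold. If $\eta L\le1$ and $\gamma:=1-(1+\eta L)\sqrt\rho>0$, then for every $T\ge1$,*

$$
\mathcal R_T\le\frac{4\Delta_0}{\eta T}+\frac{2L\eta\sigma^2}{n}+\Big(\frac{8\beta L\eta}{n}+4\rho L^2\eta^2\Big)\frac{\bar\sigma^2}{\gamma^2}. \tag{3}
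$$

*If $\bar\sigma=0$, then $\mathcal R_T\le4\Delta_0/(\eta T)$ without the condition on $\gamma$.*

Substituting the stepsize gives the results of [1].

**Corollary 3 (Convergence rate of Argus).** *Let Assumptions 1 and 2 hold, and set $\eta_\rho:=1/(L\sqrt{6C_\rho})$.*

*(a) Inequality (1) holds for all $T\ge1$ and all $\eta\le\min\{1/L,\eta_\rho\}$.*

*(b) For $\eta=\min\{\eta_\star,\eta_\rho\}$ and all $T\ge1$, with an absolute implied constant,*

$$
\mathcal R_T=\mathcal O\left(\frac{(1+\sqrt{C_\rho})L\Delta_0}{T}+\sqrt{\frac{L\Delta_0\big(\sigma^2+(1+C_\rho)\beta\bar\sigma^2\big)}{nT}}+\sqrt[3]{\frac{L^2\Delta_0^2C_\rho\bar\sigma^2}{T^2}}\right). \tag{4}
$$

*(c) Suppose that $C_\rho\le66$, or $\bar\sigma=0$, or $T\ge L\Delta_0\sqrt{C_\rho}/(10\bar\sigma^2)$. Then (4) holds for $\eta=\eta_\star$, with $L\Delta_0/T$ as its first term. If also $0<p<1$, then (2) holds as printed, with an implied constant depending only on $C_\rho$ and $\beta$.*

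Thus, for every instance with $0<p<1$, the published rate holds with the published stepsize as $T\to\infty$. Part (b) is the version that is uniform in all parameters. Since $C_\rho\le4/(1-\rho)^2$, the cap $\eta_\rho$ is at least the cap $(1-\rho)/(5L)$ that [1] imposes in its end-to-end guarantee.

### 3.2 Necessity of the corrections

The uniform bound (4) differs from (2) in two respects: it keeps all of $A$ under the square root, and it caps the stepsize. Both are needed.

**Proposition 4 (Two counterexamples).**

*(a) For every graph and all $p,\sigma,\varsigma$ as above, there is a quadratic instance with $L=1$ and $\Delta_0=\frac12$ on which $\eta_\star$ gives*

$$
\mathcal R_T\ge\min\Big\{\tfrac14,\ \tfrac18\sqrt{A\Delta_0/T}\Big\}.
$$

*(b) For every $d\ge2$, there is a $d$-regular graph with $\sqrt\rho=\frac{d-1}{d+1}$ at $p=0$, and instances on it with $L=1$, $\Delta_0=2$, $\sigma=0$ and $\varsigma=1/T$, with the following property. Every fixed $\eta\le1$ with $\gamma<0$ gives $\liminf_{T\to\infty}\mathcal R_T>0$.*

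In (a), take $p=0$ and $\sigma>0$. Then $\beta=0$, so (2) claims $\mathcal O(T^{-2/3})$, whereas $\mathcal R_T=\Omega(T^{-1/2})$.

In (b), take $d=42$. Then $\eta_\star=1/20$ for large $T$, and $(1+\eta_\star)\sqrt\rho=861/860>1$. Here (2) claims $\mathcal O(1/T)$, whereas $\mathcal R_T$ does not tend to zero. Part (b) also shows that the threshold $\gamma=0$ in Theorem 2 is sharp on these graphs.

## 4 Conclusions

Convergence under random rejections follows from the symmetry of one row of the mixing matrix, an affine recursion for the disagreement, and the usual SGD descent step. The argument also identifies the stability condition $(1+\eta L)\sqrt\rho<1$.

**Limitations and future work.** Like the theorem of [1], our result covers regular graphs, one local step per round, and the phase after attackers have been ejected. We do not revisit the ejection bounds or the closed formula for $\rho$ in [1], since the convergence proof needs neither. Rejections that depend on the models are a natural next case.

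## Appendix A. Related work on convergence proofs in DL

*Descent and consensus.* We keep the classical separation between descent of the mean and disagreement between nodes [2, 3]. The descent step is the standard one for non-convex SGD [7]. The motion of the mean is treated as extra noise, as in [4, 5], and contraction is measured through $\mathbb E[S^\top S]$, as in [8].

Root-mean-square recursions are used in [6] for the distance to a fixed point. We apply one to the disagreement, where convexity is not needed. Comparing local gradients with the global gradient at the mean is also standard; see [1, 9]. Takezawa et al. [10] refine the dependence on the topology for ordinary decentralized SGD, which we do not attempt here.

*Averaging with lost messages.* Fagnani and Zampieri [11] study consensus under packet drops. Frasca and Hendrickx [12, Theorem 5(b)] use uncorrelated rows to show that the mean moves by $\mathcal O(1/n)$ in mean square. Identity (5) below is their starting point. Their constant depends on the extreme values of the weights. To obtain $\beta$ instead, we use exchangeability within a row, as in the textbook variance computation for sampling without replacement.

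## Appendix B. Proofs of Section 3.1

### B.1 Notations

For a random family $(x_i)_{i\le n}$ of vectors, we use the norm $\big(\frac1n\sum_i\mathbb E\|x_i\|^2\big)^{1/2}$. For integer or half-integer $s$, let $\bar\theta^s:=\frac1n\sum_i\theta_i^s$, and let $D_s$ be the norm of $(\theta_i^s-\bar\theta^s)_i$. The mean minimizes the sum of squared distances, so replacing $\bar\theta^s$ by any other common point gives an upper bound on $D_s$.

We apply Proposition 1 to each coordinate of the models, conditionally on $\mathcal F_t$ and the gradients of round $t$. All iterates are square integrable because the $\nabla\mathcal L_i$ are Lipschitz.

### B.2 Proof of Proposition 1

**(a)** The expectation $\mathbb ES_{ij}$ is the same for all ordered pairs of neighbors. Hence $\mathbb ES$ is symmetric and doubly stochastic, and $\mathbb Ew=0$. Jensen's inequality in each row gives

$$
\mathbb E\|Sy\|^2\le\sum_{i,j}\mathbb E[S_{ij}]\,y_j^2=\|y\|^2 .
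$$

All updates are accepted with positive probability and the graph is connected, so equality holds exactly when $y$ is constant. Thus the top eigenvalue of $\mathbb E[S^\top S]$ is $1$, it is simple, and its eigenvector is $\mathbf 1$. This proves $\rho<1$ and (a).

**(b)** The variable $\langle w,y\rangle=\sum_i(Sy)_i-\sum_iy_i$ is centered, and the rows of $S$ are independent. Therefore

$$
\mathbb E\langle w,y\rangle^2=\sum_i\operatorname{Var}\big((Sy)_i\big). \tag{5}
$$

For distinct $j,k\in N(i)$, put $a=\operatorname{Var}(S_{ii})$, $b=\operatorname{Var}(S_{ij})$ and $c=\operatorname{Cov}(S_{ij},S_{ik})\ge-b$, with $c=0$ if $d=1$. These numbers do not depend on the indices. Applying (5) to the coordinate vectors gives $\beta=a+db$.

Let $m_i$ be the mean of $y$ over $N(i)$. Since each row sums to one,

$$
(Sy)_i=m_i+S_{ii}(y_i-m_i)+\sum_{j\in N(i)}S_{ij}(y_j-m_i).
$$

The coefficients $y_j-m_i$ sum to zero over $N(i)$, and $\operatorname{Cov}(S_{ii},S_{ij})$ does not depend on $j\in N(i)$. The two random terms are therefore uncorrelated, and

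$$
\operatorname{Var}\big((Sy)_i\big)=a(y_i-m_i)^2+(b-c)\sum_{j\in N(i)}(y_j-m_i)^2\le2a(y_i^2+m_i^2)+2b\sum_{j\in N(i)}y_j^2 .
$$

By Jensen's inequality and regularity, $\sum_im_i^2\le\|y\|^2$. Summing over $i$ bounds (5) by $(4a+2db)\|y\|^2\le4\beta\|y\|^2$. ∎

### B.3 Proof of Theorem 2

**Step 1: disagreement.** Center the models $\theta_i^{t+1/2}$ at $\bar\theta^t-\eta\nabla\mathcal L(\bar\theta^t)$. The $i$-th difference is

$$
(\theta_i^t-\bar\theta^t)-\eta\big(\nabla\mathcal L_i(\theta_i^t)-\nabla\mathcal L_i(\bar\theta^t)\big)-\eta\big(\xi_i^t+\nabla\mathcal L_i(\bar\theta^t)-\nabla\mathcal L(\bar\theta^t)\big).
$$

These three families have norms at most $D_t$, $\eta LD_t$ and $\eta\bar\sigma$. The last bound uses that $\xi_i^t$ is centered given $\mathcal F_t$.

Next, center the models $\theta_i^{t+1}$ at $\bar\theta^{t+1/2}$. The $i$-th difference is $\sum_jS^t_{ij}(\theta_j^{t+1/2}-\bar\theta^{t+1/2})$. The triangle inequality and Proposition 1(a) give, respectively,

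$$
D_{t+1/2}\le(1+\eta L)D_t+\eta\bar\sigma,\qquad D_{t+1}\le\sqrt\rho\,D_{t+1/2}.
$$

Let $R:=\eta\bar\sigma/\gamma$, or $R:=0$ if $\bar\sigma=0$. In both cases $(1+\eta L)\sqrt\rho\,R+\eta\bar\sigma=R$. Since $D_0=0$, induction gives

$$
D_t\le\sqrt\rho\,R,\qquad D_{t+1/2}\le R\qquad\text{for all integers }t\ge0. \tag{6}
$$

**Step 2: descent.** Put $h^t:=\frac1n\sum_i\nabla\mathcal L_i(\theta_i^t)$ and $w^t:=(S^t)^\top\mathbf 1-\mathbf 1$. The entries of $w^t$ sum to zero, so

$$
\bar\theta^{t+1}=\bar\theta^t-\eta h^t+\zeta^t,\qquad 
\zeta^t:=-\frac\eta n\sum_i\xi_i^t+\frac1n\sum_iw_i^t\big(\theta_i^{t+1/2}-\bar\theta^{t+1/2}\big).
$$

The first sum is centered given $\mathcal F_t$. The second is centered given $\mathcal F_t$ and the gradients of round $t$, so the two are orthogonal. Proposition 1(b), smoothness and (6) now bound the noise and the bias:

$$
\mathbb E\|\zeta^t\|^2\le V:=\frac{\eta^2\sigma^2+4\beta R^2}{n},\qquad 
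\mathbb E\|h^t-\nabla\mathcal L(\bar\theta^t)\|^2\le L^2D_t^2\le\rho L^2R^2 .
$$

By smoothness, and then by $L\eta^2\le\eta$ and completing the square,

$$
\begin{aligned}
\mathbb E\big[\mathcal L(\bar\theta^{t+1})-\mathcal L(\bar\theta^t)\big]
&\le\mathbb E\Big[-\eta\langle\nabla\mathcal L(\bar\theta^t),h^t\rangle+\frac{L\eta^2}2\|h^t\|^2\Big]+\frac{LV}2\\
&\le-\frac\eta2\,\mathbb E\|\nabla\mathcal L(\bar\theta^t)\|^2+\frac\eta2\,\rho L^2R^2+\frac{LV}2 .
\end{aligned}
$$

Sum over $t<T$, and use $\|\nabla\mathcal L(\theta_i^t)\|^2\le2\|\nabla\mathcal L(\bar\theta^t)\|^2+2L^2\|\theta_i^t-\bar\theta^t\|^2$ together with (6). This gives

$$
\mathcal R_T\le\frac{4\Delta_0}{\eta T}+4\rho L^2R^2+\frac{2LV}{\eta}.
$$

Substituting $R$ and $V$ proves the theorem. ∎

### B.4 Proof of Corollary 3

This proof only converts (3) to the notation of [1].

**(a)** Let $\kappa:=\sqrt\rho/(1-\sqrt\rho)$. Since $(1+\sqrt\rho)^2\le\frac43(1+3\rho)$, we have $\kappa^2\le\frac43C_\rho$. Hence $\eta\le\eta_\rho$ implies $\eta L\kappa\le\frac12$, and

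$$
\gamma=\frac{1-\eta L\kappa}{1+\kappa}\ge\frac1{2(1+\kappa)}.
$$

It follows that

$$
\frac{4\rho}{\gamma^2}\le16\kappa^2\le22C_\rho,\qquad 
\frac8{\gamma^2}\le32(1+\kappa)^2\le48+96\kappa^2\le48+128C_\rho .
$$

So (3) gives (1), with the constants $4,60,320,160$ in $A$ and $B$ improved to $2,48,128,22$.

**(b)** In (1), bound $1/\eta$ by the sum of the reciprocals of the four terms whose minimum is $\eta$. This yields

$$
\mathcal R_T\le\frac{80L\Delta_0}{T}+4\sqrt{\frac{A\Delta_0}{T}}+5\sqrt[3]{\frac{B\Delta_0^2}{T^2}}+\frac{4\Delta_0}{\eta_\rho T}, \tag{7}
$$

which is (4).

**(c)** Whenever (1) holds at $\eta=\eta_\star$, the same computation gives (7) without its last term. We check the three cases.

- If $\bar\sigma=0$, then (1) holds by the last sentence of Theorem 2.
- If $C_\rho\le66$, then $\eta_\star\le1/(20L)\le\eta_\rho$, and (a) applies.
- In the remaining case, $\eta_\star^3\le\Delta_0/(BT)\le1/(16L^3C_\rho^{3/2})\le\eta_\rho^3$, and (a) applies.

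Now let $0<p<1$. Then $\rho>0$, because $S=I$ with positive probability, and $\beta\ge\operatorname{Var}(S_{ii})>0$. Therefore

$$
\sigma^2+(1+C_\rho)\beta\bar\sigma^2\le\Big(1+\frac{1+\beta}{C_\rho\beta}\Big)C_\rho\beta\bar\sigma^2,
$$

and (2) follows. ∎

## Appendix C. Proof of Proposition 4

**(a)** On $\mathbb R$, take $\mathcal L_i(x)=x^2/2+c_ix$ with $\sum_ic_i=0$ and $\frac1n\sum_ic_i^2=\varsigma^2$. Use independent centered noise of variance $\sigma^2$, and start at $\theta^0=1$.

Since $\mathbb Ew=0$, we have $\mathbb E\bar\theta^t=(1-\eta_\star)^t$, which is at least $\frac12$ for $t\le1/(2\eta_\star)$. By Jensen's inequality, $\frac1n\sum_i\mathbb E(\theta_i^t)^2\ge\frac14$ in each of these rounds. Hence

$$
\mathcal R_T\ge\frac14\min\Big\{1,\frac1{2\eta_\star T}\Big\}.
$$

The claim follows from $\eta_\star\le\sqrt{2/(AT)}$ and $\Delta_0=\frac12$.

**(b)** Join two $d$-cliques by a perfect matching. Let $s_i=1$ on one clique and $s_i=-1$ on the other. At $p=0$, the matrix $S$ is deterministic and symmetric, with eigenvalues $1$, $\mu:=\frac{d-1}{d+1}$ and $\pm\frac1{d+1}$. Thus $\sqrt\rho=\mu$, and $Ss=\mu s$.

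Take $\mathcal L_i(x)=\cos x-s_ix/T$, exact gradients, and $\theta^0=0$. Then $\mathcal L=\cos$ and $\theta_i^t=s_iz_t$, where

$$
z_0=0,\qquad z_{t+1}=\phi(z_t),\qquad\phi(z):=\mu\,(z+\eta\sin z+\eta/T).
$$

The map $\phi$ is nondecreasing because $\eta\le1$. For large $T$, we have $\phi(\pi)\le v:=(1+\mu)\pi/2<\pi$, so $z_t\le v$ for all $t$.

The condition $\gamma<0$ says that $\mu(1+\eta)>1$. We can therefore fix $r>1$ and $u\in(0,\pi/2)$, both independent of $T$, such that $\phi(z)\ge rz$ on $[0,u]$. By monotonicity and induction,

$$
z_t\ge\min\{u,\ r^{t-1}\mu\eta/T\}\qquad\text{for }t\ge1.
$$

Hence $z_t\in[u,v]$ in all but $\mathcal O(\log T)$ rounds. Since $\mathcal R_T=\frac1T\sum_{t<T}\sin^2z_t$, we conclude that

$$
\liminf_{T\to\infty}\mathcal R_T\ge\min\{\sin^2u,\ \sin^2v\}>0. \qquad\blacksquare
$$
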